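# A square-root threshold for a generalized viscosity implicit rule in Hadamard spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how far the quantitative results on Pinto's two-map viscosity implicit rule can be improved. For regularly decreasing weights $\alpha_n$ and monotone weights $\beta_n\to\bar\beta$ bounded away from $0$ and $1$, a uniform bound on the number of fluctuations exists if and only if $|\beta_n-\bar\beta|=O(\sqrt{\alpha_n})$. For a constant viscosity map, $\alpha_n=1/(n+2)$ and $\beta_n=\bar\beta+b(n+1)^{-c}$ with $b\ne0$, the optimal uniform rate of metastability at the counterfunction $N\mapsto 2N+1$ is $2^{\Theta(k^2)}$ if $c\ge 1/2$, and $2^{2^{\Theta(k^2)}}$ if $0<c<1/2$. In the second range we also find the optimal orders of the rates of asymptotic regularity. The upper bounds hold in Hadamard spaces and the examples lie in Hilbert spaces.

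**Keywords:** Viscosity implicit rules · Fluctuation bounds · Rates of metastability · Lower bounds.

## 1 Introduction

Viscosity implicit rules approximate a fixed point of a nonexpansive map $T$ by combining an implicit step with a vanishing pull towards a strict contraction $\phi$. The midpoint version is due to Xu, Alghamdi and Shahzad [17], and Ke and Ma [7] replaced the midpoint by variable weights $\beta_n$. Pinto [14] added a second nonexpansive map $U$ and considered, in Hadamard spaces,

$$x_{n+1}=\alpha_n\phi(x_n)\oplus(1-\alpha_n)T\big(\beta_nU(x_n)\oplus(1-\beta_n)x_{n+1}\big).\tag{GIR}$$

He proved convergence to a common fixed point of $T$ and $U$. He also extracted rates of asymptotic regularity and a rate of metastability, that is, a function $\mu$ with

$$\forall k\ \forall f:\mathbb N\to\mathbb N\ \exists N\le\mu(k,f)\ \forall i,j\in[N;f(N)]\ \Big(d(x_i,x_j)\le\frac1{k+1}\Big),$$

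where $[m;n]=[m,n]\cap\mathbb N$. These rates are uniform in the space and in $T,U$.

Computable rates of convergence are already ruled out for Halpern's iteration [13]. Kohlenbach and Safarik [11] studied an intermediate kind of information, stronger than metastability: a bound on the number of fluctuations. Such bounds exist for ergodic averages in Hilbert spaces [6], the linear case of Halpern's iteration. It is natural to ask whether the result of [14] can be strengthened in this way, and how small its rates can be made.

Upper bounds for related schemes appear in [2,3,4,8,9,10]. The closest to our setting are those of Leuştean and Pinto [12] for the alternating Halpern–Mann iteration. For $\alpha_n=2/(n+2)$ and constant $\beta_n$, they obtain a linear rate of asymptotic regularity and quadratic rates of $T$- and $U$-asymptotic regularity. We know of no lower bounds for (GIR) beyond those inherited from its one-map cases.

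We show that the answers depend on how fast $(\beta_n)$ converges. Throughout, $(\alpha_n)$ decreases regularly and $(\beta_n)$ is monotone, as specified in (P1) and (P2) below.

First, a uniform fluctuation bound exists exactly when $|\beta_n-\bar\beta|=O(\sqrt{\alpha_n})$ (Theorem 1). For $U=Id$ it always exists, so the obstruction is created by the second map.

Second, for harmonic $\alpha_n$ and $\beta_n=\bar\beta+b(n+1)^{-c}$ with $b\neq0$ and $0<c<1/2$, the optimal rate of asymptotic regularity has order $k^{2/(1+2c)}$. The optimal rates of $T$- and $U$-asymptotic regularity have order $k^{4/(1+2c)}$ (Theorem 2).

Third, for these parameters every uniform rate of metastability is at least doubly exponential in $k^2$, already at $f(N)=2N+1$. For constant $\phi$ and $\alpha_n=1/(n+2)$ this is sharp, and one exponential disappears when $c\ge1/2$ (Theorem 3).

The proofs follow the references.

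## 2 Preliminaries

### 2.1 The geodesic setting

In a Hadamard space $(X,d)$, let $\lambda x\oplus(1-\lambda)y$ be the point of the segment $[x,y]$ at distance $(1-\lambda)d(x,y)$ from $x$. The metric is jointly convex, and

$$d^2(\lambda x\oplus(1-\lambda)y,z)\le\lambda d^2(x,z)+(1-\lambda)d^2(y,z)-\lambda(1-\lambda)d^2(x,y).\tag{CN}$$

Applying (CN) in both arguments, followed by the Cauchy–Schwarz inequality [1]

$$d^2(x',y)+d^2(x,y')\le d^2(x,y)+d^2(x',y')+2d(x,x')d(y,y'),$$

gives the standard estimate

$$\begin{aligned}d^2\big(\lambda x'\oplus(1-\lambda)x,\lambda y'\oplus(1-\lambda)y\big)\le{}&\lambda d^2(x',y')+(1-\lambda)d^2(x,y)\\&-\lambda(1-\lambda)\big(d(x,x')-d(y,y')\big)^2.\end{aligned}\tag{1}$$

**Definition 1.** Let $r\in\mathbb N$. An *$r$-instance* consists of a Hadamard space $X$, nonexpansive maps $T,U:X\to X$ with a common fixed point $p$, a $(1-\frac1{r+1})$-Lipschitz map $\phi:X\to X$, and a point $x_0$, such that $d(x_0,p)\le1$ and $(r+1)d(\phi(p),p)\le1$.

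This is the setting of [14] with the bound on the data normalized to $1$. The ball $B=\overline B_1(p)$ is invariant under $T$, $U$ and $\phi$. Hence it contains all $x_n$ and all $y_n:=\beta_nU(x_n)\oplus(1-\beta_n)x_{n+1}$.

In a $0$-instance, $\phi$ is a constant $u\in B$, called the anchor. Dividing the metric by $r+1$ turns a $0$-instance into an $r$-instance. It therefore suffices to construct our examples as $0$-instances.

**Definition 2.** The sequence $(x_n)$ has $L$ *$\varepsilon$-fluctuations* if there are $i_1<j_1\le i_2<\dots\le i_L<j_L$ with $d(x_{i_l},x_{j_l})>\varepsilon$ for all $l$. A *fluctuation bound* for a class of instances is a function $h:\mathbb N\to\mathbb N$ such that, for all $k$, no instance of the class has more than $h(k)$ fluctuations for $\varepsilon=1/(k+1)$.

We write $\operatorname{osc}I=\sup_{i,j\in I}d(x_i,x_j)$. If $L$ intervals of oscillation at most $\varepsilon$ cover $\mathbb N$, there are fewer than $L$ $\varepsilon$-fluctuations.

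### 2.2 Technical lemmas

Fix $r\in\mathbb N$ and sequences in $(0,1)$ satisfying:

- **(P1)** $\alpha_n\to0$ and $0\le\frac1{\alpha_{n+1}}-\frac1{\alpha_n}\le\frac1{r+1}$ for all $n$.
- **(P2)** $(\beta_n)$ is monotone, with limit $\bar\beta$, and $\frac1\Lambda\le\beta_n\le1-\frac1\Lambda$ for some $\Lambda\ge2$.

These imply conditions (Q1)–(Q5) of [14]. Condition (P1) for $r$ implies (P1) for $0$. It admits $\alpha_n=\frac{r+1}{n+r+2}$, as well as $\alpha_n=(n+J)^{-a}$ for $0<a<1$ and large $J$. Unless stated otherwise, the constants in $\lesssim$, $\asymp$ and $O(\cdot)$ depend only on $r$ and the two sequences.

Put $D_n=1-(1-\alpha_n)(1-\beta_n)$, $\gamma_n=\alpha_n/D_n$ and $\sigma=(1-\alpha_0)/\Lambda$. Since $1/\Lambda\le D_n\le1-\sigma$,

$$(1+\sigma)\alpha_n\le\gamma_n\le\Lambda\alpha_n,\qquad 1-\gamma_n=(1-\alpha_n)\beta_n/D_n.$$

By (P1), $\alpha_n/\alpha_{n+1}\le1+\alpha_n\le\min\{2,e^{\alpha_n}\}$. For $m\le n$ and $\lambda\in(0,1]$ we therefore have

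$$\alpha_n-\alpha_{n+1}\le\frac{\alpha_n\alpha_{n+1}}{r+1},\qquad\prod_{i=m}^{n-1}(1-\lambda\alpha_i)\le\Big(\frac{\alpha_n}{\alpha_m}\Big)^{\lambda}.\tag{2}$$

Let $n_0=0$, and let $n_{j+1}$ be the least $n$ with $\alpha_n\le\alpha_{n_j}/2$. Put $a_j=\alpha_{n_j}$, so that $a_j/4\le a_{j+1}\le a_j/2$. We call $I_j=[n_j;n_{j+1}]$ a *block*. The central condition is

$$|\beta_n-\bar\beta|=O(\sqrt{\alpha_n}).\tag{SR}$$

By monotonicity and summation of a geometric series, (SR) holds if and only if the numbers $M_j:=|\beta_{n_{j+1}}-\beta_{n_j}|/\sqrt{a_j}$ are bounded.

Given an instance and $u\in X$, the *defect* of a pair $(w,w')$ at step $n$ is

$$\operatorname{def}_n(w,w')=d\big(w',\ \alpha_nu\oplus(1-\alpha_n)T(\beta_nU(w)\oplus(1-\beta_n)w')\big).$$

**Lemma 1.** *For all $u,w,w'\in X$,*

$$d(x_{n+1},w')\le(1-\gamma_n)d(x_n,w)+\gamma_nd(\phi(x_n),u)+\Lambda\operatorname{def}_n(w,w').$$

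Write $v_n=d(x_{n+1},x_n)$, $g_n=d(U(x_n),x_{n+1})$ and $\Delta_n=|\beta_{n+1}-\beta_n|$. The next lemma refines the estimates behind [14, Proposition 3] by retaining the factor $g_n$. The comparison of $v_n$ with $\alpha_n$ follows the idea of Sabach and Shtern [15].

**Lemma 2.** *For every $r$-instance, with $\sigma'=\sigma/(r+1)$:*

1. $g_n^2/\Lambda\le\Lambda\alpha_n+d^2(x_n,p)-d^2(x_{n+1},p)$, *and so* $g_n^2\lesssim\alpha_n+v_n$;
2. $v_{n+1}\le\big(1-\frac{\gamma_{n+1}}{r+1}\big)v_n+2\Lambda(\alpha_n-\alpha_{n+1})+\Lambda\Delta_ng_n$;
3. $v_n/\alpha_n\lesssim1+\sum_{m<n}(\alpha_n/\alpha_m)^{\sigma'}\Delta_mg_m/\alpha_m$.

**Lemma 3.** *If (SR) holds or $U=Id$, then $\sum_{n_j\le n<n_{j+1}}v_n\lesssim1$ for every $r$-instance and every $j$.*

### 2.3 On the Browder path

For a $0$-instance, let $R(x)=T(\bar\beta U(x)\oplus(1-\bar\beta)x)$. For $t\in(0,1)$, let $z_t\in B$ solve $z_t=tu\oplus(1-t)R(z_t)$, and put

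$$V_t=(1-t)d^2(u,R(z_t))\in[0,4],\qquad G_t=d(z_t,U(z_t)).$$

Controlling this path by a monotone quantity goes back to Halpern [5]; see also [8,9]. We need the same quantity to control $G_t$.

**Lemma 4.** *We have $G_t\to0$ as $t\to0$. For $0<s\le t<1$,*

$$t\,d^2(z_s,z_t)+(1-t)^2\bar\beta(1-\bar\beta)(G_s-G_t)^2\le(t-s)(V_s-V_t).$$

**Proposition 1.** *Consider a $0$-instance, and assume that (SR) holds or $U=Id$. Then $\sum_j(\operatorname{osc}I_j)^2\lesssim1$. Moreover, for $\varepsilon\in(0,1]$, $\mathbb N$ is covered by $O(\varepsilon^{-3})$ intervals of oscillation at most $\varepsilon$.*

## 3 The two examples

In the first example, a slow change of $\beta_n$ moves the point towards which the iteration is attracted.

**Proposition 2.** *Let $\vartheta\in(0,1)$, $\eta=(1-\vartheta)/(50\Lambda)$ and $L\ge2$. Suppose that the natural numbers $s_1<t_1\le s_2<\dots\le s_L<t_L$ satisfy*

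$$\prod_{s_l\le n<t_l}(1-\alpha_n)\le\vartheta\quad(l\le L),\qquad\eta\sqrt{\alpha_{t_L}}\,|\beta_{t_l}-\beta_{s_{l+1}}|\ge64L\alpha_{s_l}\quad(l<L).\tag{3}$$

*Then there is a $0$-instance in the Euclidean plane, with $U$ a rotation, such that $\operatorname{osc}[s_l;t_{l+1}]>\eta$ for all $l<L$.*

In the second, the iteration is held against a wall until time $s$ and then moves freely.

**Proposition 3.** *For every $Q\ge1$ there is $\eta>0$, depending only on $Q$ and $\Lambda$, with the following property. Let $s<t$ be natural numbers with $\alpha_s\le1/(2\Lambda)$ and $(t-s)\alpha_s\le Q$. Then some $0$-instance in $L^2(\mathbb R)$, with $U$ a translation operator, has at least*

$$\Big\lfloor\frac\eta2\sqrt{\alpha_t}\sum_{s\le n<t}|\beta_n-\beta_s|\Big\rfloor$$

*$\eta$-fluctuations in $[s;t]$.*

## 4 The optimal bounds

### 4.1 Fluctuations

**Theorem 1.** *Under (P1) and (P2), the following are equivalent:*

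1. *The class of all $r$-instances has a fluctuation bound.*
2. *The class of $r$-instances in Hilbert spaces, with $\phi$ constant and $U$ a linear isometry, has a fluctuation bound.*
3. *Condition (SR) holds.*

*In this case one may take $h(k)=\exp(O(\log^2(k+2)))$, and $h(k)=O((k+1)^3)$ if $r=0$. For instances with $U=Id$, these bounds hold without (SR).*

### 4.2 Asymptotic regularity

We now specialize to

$$\alpha_n=\frac{r+1}{n+r+2},\qquad\beta_n=\bar\beta+\frac b{(n+1)^c},\tag{P3}$$

where $c>0$, $b\ne0$ and $\bar\beta,\bar\beta+b\in(0,1)$. Here (SR) means $c\ge1/2$.

Let $\theta^*(k)$ be the least $N$ such that $d(x_{n+1},x_n)\le1/(k+1)$ for all $n\ge N$ and all $r$-instances. Define $\theta_T^*$ and $\theta_U^*$ in the same way from $d(T(x_n),x_n)$ and $d(U(x_n),x_n)$.

**Theorem 2.** *Assume (P3) with $c<1/2$. As $k\to\infty$,*

$$\theta^*(k)\asymp k^{2/(1+2c)},\qquad\theta_T^*(k)\asymp\theta_U^*(k)\asymp k^{4/(1+2c)}.$$

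*For each sufficiently small fixed $\varepsilon>0$, the largest number of $\varepsilon$-fluctuations of an $r$-instance in $[0;N]$ has order $N^{1/2-c}$ as $N\to\infty$. All lower bounds hold in Hilbert spaces with $\phi$ constant.*

### 4.3 Metastability

Let $\mu^*(k)$ be the least $M$ such that every $r$-instance has some $N\le M$ with $\operatorname{osc}[N;2N+1]\le1/(k+1)$. Every rate of metastability valid for all $r$-instances satisfies $\mu(k,f)\ge\mu^*(k)$ at $f(N)=2N+1$.

**Theorem 3.** *Assume (P3), and let $k\to\infty$.*

1. *If $c<1/2$, then $\log\log\mu^*(k)\gtrsim k^2$. The examples are Euclidean spaces of dimension $O(k^2)$, with $\phi$ constant and $U$ a linear isometry.*
2. *If $c<1/2$ and $r=0$, then $\log\log\mu^*(k)\asymp k^2$.*
3. *If $c\ge1/2$ and $r=0$, then $\log\mu^*(k)\asymp k^2$. For $r=0$, the same holds for every $c>0$ if only instances with $U=Id$ are admitted.*

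## 5 On the role of the second map

Here is an informal account of the threshold. Let $U$ and $T$ rotate the plane in opposite directions by angles of order $\delta$, chosen so that their effects cancel when $\beta_n=\beta_*$. Averaging shrinks the iterate by about $\delta^2$ per step, which the anchor compensates as long as $\delta^2\lesssim\alpha_n$. The uncancelled rotation has size $\delta|\beta_n-\beta_*|$. It can dominate the pull of the anchor without collapsing the iterate only if

$$\delta^2\lesssim\alpha_n\ll\delta|\beta_n-\beta_*|.$$

Such a $\delta$ exists when $|\beta_n-\beta_*|\gg\sqrt{\alpha_n}$. Under (P3), a single $\delta$ works from time $N$ almost until time $N^{2-2c}$. Placing about $k^2$ such periods end to end produces the second exponential.

## 6 Final remarks

The hypotheses of [14] do not yield uniform fluctuation bounds, even for monotone parameters. Under (P3) with $c<1/2$, the proof of Theorem 3 shows that this failure already occurs in the plane. By Theorem 2, the quadratic loss in passing from asymptotic regularity to $T$- and $U$-asymptotic regularity in [14, Proposition 3] is also unavoidable.

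We do not claim that the fluctuation bounds in Theorem 1 have optimal growth in $k$. The upper bounds in Theorem 3 are proved only for constant $\phi$, and we have not treated non-monotone $(\beta_n)$.

## Proof of Lemma 1

By convexity of the metric,

$$d(x_{n+1},w')\le\operatorname{def}_n(w,w')+\alpha_nd(\phi(x_n),u)+(1-\alpha_n)\big(\beta_nd(x_n,w)+(1-\beta_n)d(x_{n+1},w')\big).$$

Move the last term to the left and divide by $D_n$. □

## Proof of Lemma 2

Two applications of (CN) give

$$d^2(x_{n+1},p)\le\alpha_n+d^2(y_n,p)\le\alpha_n+\beta_nd^2(x_n,p)+(1-\beta_n)d^2(x_{n+1},p)-\beta_n(1-\beta_n)g_n^2.$$

Rearranging and dividing by $\beta_n$ proves item 1.

For item 2, apply Lemma 1 at step $n+1$ with $u=\phi(x_n)$ and $(w,w')=(x_n,x_{n+1})$. The defect is at most $2(\alpha_n-\alpha_{n+1})+\Delta_ng_n$.

For item 3, put $a=\alpha_{n+1}/(r+1)$. By (2),

$$\Big(1-\frac{\gamma_{n+1}}{r+1}\Big)\frac{\alpha_n}{\alpha_{n+1}}\le\frac{1-(1+\sigma)a}{1-a}\le1-\sigma a.$$

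Dividing item 2 by $\alpha_{n+1}$ therefore gives

$$\frac{v_{n+1}}{\alpha_{n+1}}\le(1-\sigma'\alpha_{n+1})\frac{v_n}{\alpha_n}+O(\alpha_{n+1})+O\Big(\frac{\Delta_ng_n}{\alpha_n}\Big).$$

Iterate this inequality. The terms $O(\alpha_{n+1})$ contribute $O(1)$ in total, and (2) bounds the products multiplying the remaining terms. □

## Proof of Lemma 3

Assume (SR), and let $W=\max_{m\le N}v_m/\alpha_m$. By Lemma 2.1, $g_m\lesssim\sqrt{\alpha_m(1+W)}$ for $m\le N$. On each block, $\sum\Delta_m/\sqrt{\alpha_m}\lesssim1$. The weights $(\alpha_n/\alpha_m)^{\sigma'}$ decay geometrically with the number of blocks between $m$ and $n$. Hence Lemma 2.3 gives $W\lesssim1+\sqrt{1+W}$, uniformly in $N$. Thus $v_n\lesssim\alpha_n$ and $g_n\lesssim\sqrt{\alpha_n}$.

If $U=Id$, then $g_m=v_m$. Lemma 2.3, the bound $\sum\Delta_m\le1$ and the discrete Gronwall inequality give $g_n=v_n\lesssim\alpha_n$.

In both cases $v_{n_j}\lesssim a_j$ and $\sum_{n_j\le n<n_{j+1}}\Delta_ng_n\lesssim a_j$. Summing Lemma 2.2 over this range yields $\sum\gamma_{n+1}v_n\lesssim a_j$. Since $\gamma_{n+1}\ge a_j/4$ there, the claim follows. □

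## Proof of Lemma 4

Put $A_t=d^2(u,R(z_t))$ and $E=d^2(R(z_s),R(z_t))$. By (CN),

$$\begin{aligned}d^2(z_s,z_t)&\le s(1-t)^2A_t+(1-s)\big(tA_s+(1-t)E-t(1-t)A_t\big)-s(1-s)A_s\\&=(1-s)(1-t)E+(t-s)(V_s-V_t).\end{aligned}$$

By (1) and nonexpansiveness, $E\le d^2(z_s,z_t)-\bar\beta(1-\bar\beta)(G_s-G_t)^2$. The asserted inequality follows because $(1-t)^2\le(1-s)(1-t)\le1-t$. Finally, (CN) gives

$$\bar\beta(1-\bar\beta)G_t^2\le d^2(z_t,p)-d^2(R(z_t),p)\le t.\qquad\square$$

## Proof of Proposition 1

By Lemma 4, $V_t$ is nonincreasing in $t$, and $d^2(z_s,z_t)\le|V_s-V_t|$. Put

$$\omega_j=V_{a_{j+1}}-V_{a_j},\qquad\Omega_j=\sum_{i\ge j}2^{(j-i)/2}\omega_i.$$

Then $\sum\omega_j\le4$ and $\sum\Omega_j\lesssim1$. For $n\in I_j$, apply Lemma 4 along $\alpha_n,a_{j+1},a_{j+2},\dots$. This gives $G_{\alpha_n}\lesssim\sum_{i\ge j}\sqrt{a_i\omega_i}$, so $G_{\alpha_n}^2\lesssim\alpha_n\Omega_j$ by Cauchy–Schwarz.

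The pair $(z_{\alpha_n},z_{\alpha_n})$ has defect at most $|\beta_n-\bar\beta|G_{\alpha_n}$ at step $n$. This is $O(\alpha_n\sqrt{\Omega_j})$ under (SR), and it is zero if $U=Id$. By Lemma 4 and (2), we also have

$$d^2(z_{\alpha_n},z_{\alpha_{n+1}})\le\alpha_n(V_{\alpha_{n+1}}-V_{\alpha_n}).$$

Let $e_n=d(x_n,z_{\alpha_n})$. Lemma 1 and the inequality $((1-\alpha)e+\xi)^2\le(1-\alpha)e^2+\xi^2/\alpha$ yield

$$e_{n+1}^2\le(1-\alpha_n)e_n^2+O(\alpha_n\Omega_j)+2(V_{\alpha_{n+1}}-V_{\alpha_n}).$$

By (2), $e_n^2\le(\alpha_n/a_j)e_{n_j}^2+O(\Omega_j)$ on $I_j$. In particular $e_{n_{j+1}}^2\le\frac12e_{n_j}^2+O(\Omega_j)$. Therefore $E_j:=\max_{n\in I_j}e_n^2$ satisfies $\sum E_j\lesssim1$. The first claim follows from $(\operatorname{osc}I_j)^2\lesssim E_j+\omega_j$.

Only $O(\varepsilon^{-2})$ blocks have $E_j>\varepsilon^2/9$. By Lemma 3, each of them splits into $O(1/\varepsilon)$ intervals of oscillation at most $\varepsilon$. The remaining indices form $O(\varepsilon^{-2})$ intervals on which $e_n\le\varepsilon/3$. Cut these wherever $V_{\alpha_n}$ passes a multiple of $\varepsilon^2/9$. This adds $O(\varepsilon^{-2})$ pieces, and each resulting piece has oscillation at most $\varepsilon$. □

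## Proof of Proposition 2

Identify the plane with $\mathbb C$, and take $p=0$ and $u=x_0=1$. Let $\delta=\pm\eta\sqrt{\alpha_{t_L}}$, with the positive sign if $(\beta_n)$ is nonincreasing. Put $U(w)=e^{-i\delta}w$. Note that (3) implies $\alpha_{s_1}\le\eta$.

Let $p_l=\rho_le^{il/L}$, where $\rho_l=1/2$ for even $l$ and $\rho_l=1/4$ for odd $l$. Then $|1-p_l|\le1$ and $|p_l-p_{l+1}|\ge1/4$. For $s_l\le n<t_l$, put

$$A_n=\alpha_n(1-p_l)-i\delta\beta_np_l.$$

We claim that the pairs $(p_l,A_n)$, together with $(0,0)$, form a monotone set. First,

$$\langle A_n,p_l\rangle=\alpha_n\rho_l(\cos(l/L)-\rho_l)\ge0.$$

Next, let $s_l\le n<t_l$ and $s_{l'}\le m<t_{l'}$ with $l<l'$. By (3) and the monotonicity of $(\beta_n)$,

$$\langle A_n-A_m,p_l-p_{l'}\rangle\ge\delta(\beta_n-\beta_m)\rho_l\rho_{l'}\sin\frac{l'-l}L-2\alpha_{s_l}\ge\frac{64L\alpha_{s_l}}{32L}-2\alpha_{s_l}=0.$$

The case $l=l'$ is trivial. Thus, as in Minty's correspondence, the assignment $p_l+A_n\mapsto p_l$, $0\mapsto0$ is well defined and nonexpansive. By Kirszbraun's theorem it extends to a nonexpansive map $T:\mathbb C\to\mathbb C$.

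Fix $l$, and put $w_n=\alpha_n+(1-\alpha_n)p_l$ for $n\in[s_l;t_l]$. For $s_l\le n<t_l$,

$$\big|\beta_nU(w_n)+(1-\beta_n)w_n-(p_l+A_n)\big|\le\delta^2/2+|\delta|\alpha_n\le2\eta\alpha_n.$$

Hence $\operatorname{def}_n(w_n,w_n)\le2\eta\alpha_n$. Also $|w_{n+1}-w_n|\le\alpha_n^2\le\eta\alpha_n$. Lemma 1 gives

$$|x_{n+1}-w_{n+1}|\le(1-\alpha_n)|x_n-w_n|+3\Lambda\eta\alpha_n.$$

Since $|w_n-p_l|\le\eta$, iteration yields $|x_{t_l}-p_l|\le\vartheta|x_{s_l}-p_l|+4\Lambda\eta$.

Suppose that $\operatorname{osc}[s_l;t_{l+1}]\le\eta$. Then $(1-\vartheta)|x_{s_l}-p_l|\le5\Lambda\eta$, and likewise for $l+1$. Consequently $|p_l-p_{l+1}|\le11\Lambda\eta/(1-\vartheta)<1/4$, a contradiction. □

## Proof of Proposition 3

Fix a smooth even function $u\ge0$ of norm $1$, supported in $[-\frac12,\frac12]$ and nonincreasing on $[0,\infty)$. Write $S_aw=w(\cdot-a)$. Constants in this proof depend only on $u$ and $\Lambda$. For $a\ge0$,

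$$\langle S_au,u'\rangle=\int_0^\infty\big(u(x-a)-u(x+a)\big)u'(x)\,dx\le0.$$

Thus the convex hull $\mathcal M$ of $\{S_au:a\ge0\}$ lies in the half-space $\mathcal H=\{w:\langle w,u'\rangle\le0\}$. Uniformly for $w\in\mathcal M$, we have $S_aw=w-aw'+O(a^2)$ in norm.

Let $0<\eta\le1/\Lambda$ and $\delta=\pm\eta\sqrt{\alpha_t}$, with the positive sign if $(\beta_n)$ is nonincreasing. Take $p=0$, anchor $u$, $x_0=u$ and

$$U=S_{-\delta},\qquad T=P_{\mathcal H}S_{\beta_s\delta},$$

where $P_{\mathcal H}$ is the metric projection. We compare $(x_n)$ with the sequence in $\mathcal M$ given by

$$w_0=u,\qquad w_{n+1}=\gamma_nu+(1-\gamma_n)S_{h_n}w_n,\qquad h_n=\frac{\max\{0,\delta(\beta_s-\beta_n)\}}{\beta_n}.$$

Here $0\le h_n\le\Lambda|\delta|\le1$, and $h_n=0$ for $n\le s$.

Put $\tilde y_n=\beta_nS_{h_n}w_n+(1-\beta_n)w_{n+1}\in\mathcal M$. By the definition of $\gamma_n$, we have $w_{n+1}=\alpha_nu+(1-\alpha_n)\tilde y_n$. Taylor expansion and the bound $\|w_{n+1}'-w_n'\|\lesssim\alpha_n+|\delta|$ give

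$$S_{\beta_s\delta}\big(\beta_nU(w_n)+(1-\beta_n)w_{n+1}\big)=\tilde y_n+b_nw_n'+O(\delta^2+|\delta|\alpha_n),$$

where $b_n=\beta_nh_n-\delta(\beta_s-\beta_n)$.

For $n\ge s$ we have $b_n=0$. For $n<s$ we have $b_n\ge0$ and $w_n=\tilde y_n=u$, and $\langle u,u'\rangle=0$. In both cases $P_{\mathcal H}(\tilde y_n+b_nw_n')=\tilde y_n$. So $\operatorname{def}_n(w_n,w_{n+1})\le K\eta\alpha_n$ for $n\le t$, with a constant $K$.

Put $\pi_0=e^{-2\Lambda Q}$, and choose $\eta<\pi_0/2$ so small that $\Lambda K\eta\le\pi_0/4$. Lemma 1 gives

$$\|x_n-w_n\|\le\pi_0/4\qquad(n\le t).\tag{4}$$

Let $H_n=\sum_{i<n}h_i$. For $i\ge s$ we have $\gamma_i\le1/2$, so $\prod_{s\le i<t}(1-\gamma_i)\ge\pi_0$. The recursion for $w_n$ then shows, for $n\le t$, that

$$w_n\ge\pi_0S_{H_n}u\ \text{ pointwise},\qquad\operatorname{supp}w_n\subseteq(-\infty,H_n+\tfrac12].\tag{5}$$

If $n<m\le t$ and $H_m\ge H_n+1$, then $\langle w_m-w_n,S_{H_m}u\rangle\ge\pi_0$. By (4), $\|x_m-x_n\|\ge\pi_0/2>\eta$.

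Since $h_i\le1$, the first indices $n\ge s$ at which $H_n$ reaches $0,2,4,\dots$ give $\lfloor H_t/2\rfloor$ fluctuations. Finally, $H_t\ge|\delta|\sum_{s\le n<t}|\beta_n-\beta_s|$. □

## Proof of Theorem 1

The implication $1\Rightarrow2$ is trivial.

**$3\Rightarrow1$, and the case $U=Id$.** For $r=0$, use Proposition 1. For general $r$ we freeze the anchor, following Suzuki [16] and its quantitative treatment in [10].

Put $q=1-\frac1{r+1}$. Say that an interval $I$ has radius at most $\rho$ if some $w\in B$ satisfies $d(x_n,w)\le\rho$ for all $n\in I$. Thus $\mathbb N$ has radius at most $1$.

Given such $I$, $w$ and $\rho\le1$, put $\varepsilon=(1-q)\rho/4$ and $m=\min I$. Let $(x_n')$ be generated from $x_0$ with the constant anchor $\phi(w)\in B$. Lemma 1 and (2) give

$$d(x_n,x_n')\le q\rho+2\alpha_n/\alpha_m\qquad(n\in I).$$

The indices $n\in I$ with $2\alpha_n/\alpha_m>\varepsilon$ lie in $O(\log(2/\varepsilon))$ blocks. By Lemma 3, they split into $O(\varepsilon^{-2})$ intervals of radius at most $\varepsilon$. By Proposition 1 applied to $(x_n')$, the other indices split into $O(\varepsilon^{-3})$ intervals of radius at most $q\rho+2\varepsilon$.

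Hence $I$ is covered by $O(\rho^{-3})$ intervals of radius at most $(1+q)\rho/2$. After $O(\log(k+2))$ rounds, $\mathbb N$ is covered by $\exp(O(\log^2(k+2)))$ intervals of radius at most $1/(2k+2)$.

**$2\Rightarrow3$.** Suppose that (SR) fails. Choose $j$ with $M=M_j$ large, and put $a=a_j\le M^{-2}$. Let $\ell=\lceil1/a\rceil$ and $m_i=n_j+i\ell$, and let $J$ be least with $m_J\ge n_{j+1}$. By (P1),

$$a/8\le\alpha_n\le a\qquad(m_0\le n\le m_{J+1}).$$

With $\Delta=\sqrt{Ma}$, we have $|\beta_{m_J}-\beta_{m_0}|\ge\sqrt M\,\Delta$.

Suppose first that $|\beta_{m_{i+1}}-\beta_{m_i}|\ge\Delta$ for some $i<J$. Apply Proposition 3 with $s=m_i$, $t=m_{i+2}$ and $Q=4$. Since $\sqrt{a/8}\,\ell\Delta\ge\sqrt{M/8}$, it gives at least $\lfloor\frac\eta2\sqrt{M/8}\rfloor$ $\eta$-fluctuations.

Otherwise, take $\vartheta=e^{-1/8}$, the corresponding $\eta$ from Proposition 2, and $L=\lfloor\eta\sqrt M/200\rfloor$. For $1\le l\le L$, let $i_l\le J$ be least with $|\beta_{m_{i_l}}-\beta_{m_0}|\ge3l\Delta$. Put $s_l=m_{i_l}$ and $t_l=m_{i_l+1}$.

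For $l<L$ we have $|\beta_{t_l}-\beta_{m_0}|<(3l+2)\Delta$. Thus $t_l<s_{l+1}$ and $|\beta_{t_l}-\beta_{s_{l+1}}|\ge\Delta$. Condition (3) holds because $\ell a/8\ge1/8$ and $\eta\sqrt{a/8}\,\Delta\ge64La$. Proposition 2 gives $\lfloor L/2\rfloor$ $\eta$-fluctuations.

In both cases $\eta$ is independent of $j$, while the number of fluctuations tends to infinity with $M$. So statement 2 fails. □

## Proof of Theorem 2

**Upper bounds.** Summing Lemma 2.1 gives $\sum_{M\le m<2M}g_m^2\lesssim1$, and hence $\sum_{M\le m<2M}g_m\lesssim\sqrt M$. Also $\Delta_m/\alpha_m\lesssim(m+1)^{-c}$. Splitting the sum in Lemma 2.3 dyadically gives $v_n/\alpha_n\lesssim(n+1)^{1/2-c}$. Together with Lemma 2.1, this yields

$$v_n\lesssim(n+1)^{-1/2-c},\qquad g_n\lesssim(n+1)^{-1/4-c/2}.$$

We have $d(U(x_n),x_n)\le g_n+v_n$, and

$$d(T(x_{n+1}),x_{n+1})\le d(x_{n+1},y_n)+d(T(y_n),x_{n+1})\le g_n+2\alpha_n.$$

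Therefore

$$d(T(x_n),x_n),\ d(U(x_n),x_n)\lesssim(n+1)^{-1/4-c/2}.\tag{6}$$

This proves the three upper bounds on the rates. The bound on fluctuations follows from $\sum_{n<N}v_n\lesssim N^{1/2-c}$.

**Lower bounds.** For large $N$, apply Proposition 3 with $s=N$, $t=3N$ and $Q=2(r+1)$. It gives $\gtrsim N^{1/2-c}$ $\eta$-fluctuations in $[N;3N]$. In particular, some $n\ge N$ has $v_n\gtrsim\nu:=N^{-1/2-c}$. This proves the claims on fluctuations and on $\theta^*$.

For the other two rates we modify this instance, keeping the notation of its proof. Put $m=3N-1$ and $e=S_{H_m}u$. Since $h_n\gtrsim\nu$ on $[2N;3N]$ and $N\nu\to\infty$, (5) shows that $\langle w_n,e\rangle\ne0$ for only $O(1/\nu)$ indices $n\le m$.

Let $\kappa=\sqrt{\eta'\nu}$, with a small constant $\eta'\in(0,1)$. On $L^2(\mathbb R)\times\mathbb R$, take anchor and starting point $(u,0)$, and the maps

$$\hat U(x,\xi)=\big(U(x-\kappa^2\langle x,e\rangle e),\ \kappa\langle x,e\rangle\big),\qquad\hat T(x,\xi)=(T(x),\xi/2).$$

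Both fix $0$, and both are nonexpansive, since $(1-\kappa^2)^2+\kappa^2\le1$. Denote the new iterates by $(x_n,\xi_n)$.

The first coordinates obey (GIR) with $U$ replaced by $x\mapsto U(x-\kappa^2\langle x,e\rangle e)$. This increases the defect of $(w_n,w_{n+1})$ by at most $\kappa^2|\langle w_n,e\rangle|$. These increases sum to $O(\eta')$ over $n\le m$. For small $\eta'$, the proof of (4) therefore gives $\|x_m-w_m\|\le\pi_0/2$. By (5), $\langle x_m,e\rangle\ge\pi_0/2$.

Solving the implicit equation for the second coordinate gives

$$\xi_{m+1}=\chi\kappa\langle x_m,e\rangle,\qquad\chi=\frac{(1-\alpha_m)\beta_m}{2-(1-\alpha_m)(1-\beta_m)}\in\Big[\frac\sigma2,\frac12\Big].$$

So $\hat T$ moves the iterate of index $m+1$ by at least $\xi_{m+1}/2\gtrsim\sqrt\nu$. For the new instance we also have $g_m\ge(1-\chi)\kappa\langle x_m,e\rangle\gtrsim\sqrt\nu$, while $v_m\lesssim\nu$ by the upper bound. Hence $\hat U$ moves the iterate of index $m$ by at least $g_m-v_m\gtrsim\sqrt\nu$. Since $\sqrt\nu=N^{-(1+2c)/4}$, the remaining lower bounds follow. □

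## Proof of Theorem 3

**Item 1.** Fix $\tau\in(1,2-2c)$ and put $\zeta=2^{1/5}$. For a large real $N$, let $L$ be least with $N\zeta^{2L-2}\ge N^\tau$, and set

$$s_l=\lceil N\zeta^{2l}\rceil,\qquad t_l=\lceil N\zeta^{2l+1}\rceil\qquad(1\le l\le L).$$

Then $L\lesssim\log N$ and $t_L\asymp N^\tau$. By (2) and $1/\zeta<0.9$, the first condition in (3) holds with $\vartheta=0.9$. The second holds for large $N$ because

$$\frac{\sqrt{\alpha_{t_L}}\,|\beta_{t_l}-\beta_{s_{l+1}}|}{\alpha_{s_l}}\gtrsim N^{-\tau/2}s_l^{1-c}\ge N^{1-c-\tau/2},$$

and the last exponent is positive.

Given an integer $n\in[N,N^\tau]$, let $l\ge1$ be least with $N\zeta^{2l}\ge n$. Then $l<L$ and $[s_l;t_{l+1}]\subseteq[n;2n]$. By Proposition 2 there are thus $\eta>0$ and an integer $N_0\ge2$ such that, for every $N\ge N_0$, some planar $0$-instance satisfies

$$\operatorname{osc}[n;2n]>\eta\qquad\text{for all integers }n\in[N,N^\tau].\tag{7}$$

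To handle $n<N_0$, use the real line with $T=U=Id$, $x_0=p=0$ and $u=1$. Its iterates are strictly increasing. Decrease $\eta$ so that their first $N_0$ increments exceed $\eta$.

Form the orthogonal sum of this line and the $m$ planar instances with $N=N_0^{\tau^i}$, $0\le i<m$. Divide the metric by $(r+1)\sqrt{m+1}$. The rule (GIR) acts coordinatewise, so we obtain an $r$-instance with

$$\operatorname{osc}[n;2n+1]>\frac{\eta}{(r+1)\sqrt{m+1}}\qquad\text{for all }n\le N_0^{\tau^m}.$$

Taking $m+1=\lfloor\eta^2(k+1)^2/(r+1)^2\rfloor$ gives $\mu^*(k)\ge N_0^{\tau^m}$, as required.

**Item 2.** Only the upper bound remains. Let $y\in B$ satisfy $d(T(y),y),d(U(y),y)\le\epsilon$. Then

$$d^2(T(y_n),y)\le\beta_nd^2(x_n,y)+(1-\beta_n)d^2(x_{n+1},y)+8\epsilon.$$

Combining this with (CN) and $(1-\alpha_n)d^2(u,T(y_n))\ge d^2(u,x_{n+1})$ gives

$$d^2(x_{n+1},y)\le(1-\gamma_n)d^2(x_n,y)+\gamma_n\big(d^2(u,y)-d^2(u,x_{n+1})\big)+8\Lambda\epsilon.$$

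Define $W_0=d^2(u,x_0)$ and $W_{n+1}=(1-\gamma_n)W_n+\gamma_nd^2(u,x_{n+1})$, so that $W_n\in[0,4]$. The numbers $Z_n=d^2(x_n,y)+W_n-d^2(u,y)$ satisfy $Z_0\le8$ and $Z_{n+1}\le(1-\gamma_n)Z_n+8\Lambda\epsilon$. By (2),

$$d^2(x_n,y)\le d^2(u,y)-W_n+\frac{16}{n+2}+8\Lambda n\epsilon.\tag{8}$$

Let $N\ge2$ and $M\ge N^9$ be integers. Then $W_M$ is a convex combination of the numbers $d^2(u,x_m)$, $m\le M$. By (2), the indices $m\le N^8$ have total weight $O(1/N)$. So some $m>N^8$ satisfies $d^2(u,x_m)\le W_M+O(1/N)$. By (6), we can use (8) with $y=x_m$ and $\epsilon=O(N^{-2})$. Thus, for a constant $K\ge1$,

$$d^2(x_n,x_m)\le W_M-W_n+K/N\qquad(n\in[N;2N+1]).\tag{9}$$

Put $P_0=\lceil8K(k+1)^2\rceil$ and $P_{j+1}=P_j^9$. Let $W_j^*$ be the minimum of $W_n$ on $[P_j;2P_j+1]$. Some $j<32(k+1)^2$ has $W_{j+1}^*-W_j^*\le1/(8(k+1)^2)$.

Apply (9) with $N=P_j$ and with $M$ attaining $W_{j+1}^*$. All $x_n$ with $n\in[P_j;2P_j+1]$ then lie within $1/(2k+2)$ of a single point. Hence $\mu^*(k)\le P_0^{\,9^{32(k+1)^2}}$.

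**Item 3.** Here $n_j=2^{j+1}-2$, so $[n_j;2n_j+1]\subseteq I_j$. By Proposition 1, some $j\lesssim(k+1)^2$ has $\operatorname{osc}I_j\le1/(k+1)$. This is the upper bound.

For the lower bound, let $c>0$ be arbitrary. On the real line take $U=Id$, $T(y)=(1-1/N)y$ and $u=x_0=1$. The iterates lie in $[0,1]$ and satisfy

$$\beta_i(x_{i+1}-x_i)=\alpha_i(1-y_i)-(1-\alpha_i)y_i/N.$$

Suppose that $\operatorname{osc}[n;2n]\le\eta$ for some $n\in[N;2N]$. Sum this identity over $n\le i<n'$, where $n'\le2n$. The increments are $O(1/N)$ and $\beta_i\to\bar\beta$, so, as $N\to\infty$,

$$(1-x_n)\ln\frac{n'}n-x_n\frac{n'-n}N=O(\eta)+o(1).$$

Take $n'=\lfloor3n/2\rfloor$ and $n'=2n$. Since $2\ln(3/2)\ne\ln2$, both $1-x_n$ and $x_n$ are $O(\eta)+o(1)$. This is impossible for small $\eta$ and large $N$.

Thus (7) holds for these instances with $[N,2N]$ in place of $[N,N^\tau]$. The orthogonal sum from item 1, now with $N=2^iN_0$, has $U=Id$ and gives $\mu^*(k)\ge2^mN_0$ with $m\asymp k^2$. □
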